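# Sharp Last-Iterate Rates for Generalized Frank-Wolfe with Sampled Directions in Lipschitz Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized Frank-Wolfe algorithm for monotone variational inequalities when each step moves toward an unbiased sample of the Frank-Wolfe direction, as happens in smoothed fictitious play. Chen and Mazumdar proved an $\tilde{\mathcal O}(T^{-1/2})$ last-iterate rate for operators with a Lipschitz Jacobian. Since the algorithm never uses a Jacobian, we ask whether this assumption matters. With exact directions, it does not. With sampled directions, it changes the exponent: for Lipschitz monotone operators on $\mathbb R^d$, the optimal dimension-free rate of the algorithm is $\tilde\Theta(T^{-2/5})$. The upper bound holds for every strongly convex regularizer. The lower bound holds at every temperature, for both harmonic and constant stepsizes, and it applies to smoothed fictitious play itself. The operator in the lower bound reads the current time from the sampling noise and uses it to keep the players cycling.

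## 1 Introduction

Given a compact convex set $\mathcal X\subseteq\mathbb R^d$ and a monotone operator $F$, the monotone variational inequality (MVI) problem asks for a zero in $\mathcal X$ of

$$\mathrm{Gap}(x)=\max_{s\in\mathcal X}\langle F(x),x-s\rangle .$$

Chen and Mazumdar [4] analyzed a generalized Frank-Wolfe (FW) algorithm for this problem. It computes a regularized best response to $F(x_t)$ and takes a small step toward it, or toward an unbiased sample of it. The sampled version models learning in games. In smoothed fictitious play (FP), the players observe realized actions and never see the mixed strategies behind them.

The $\tilde{\mathcal O}(T^{-1/2})$ guarantee of [4] requires both $F$ and its Jacobian to be Lipschitz. The second requirement is unusual for a first-order method, and it excludes costs with kinks. It also makes sampling look harmless, because the noise then affects only the constants. This leads to our question:

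*What does sampling the FW direction cost when the operator is only known to be monotone and Lipschitz?*

### 1.1 Related Literature

**Frank-Wolfe Methods.** The closest work is [4, Theorem 4.1]. With temperature $\tau$, harmonic stepsizes, and an $L_J$-Lipschitz Jacobian, it bounds the expected gap by $\mathcal O(\tau+(\tau^{-1}+L_J)\log T/T)$. For unregularized FW, [5] gives rates for saddle-point problems, and [11] proves asymptotic convergence for $C^1$ monotone operators. Harks [8] obtains rates on polytopes for Lipschitz monotone operators with a suitably coercive derivative at a solution, and studies the stability of regularized FW dynamics in [7]. We know of no earlier dimension-free rate for sampled directions under monotonicity and Lipschitz continuity alone.

**Fictitious Play and Sampled Iterates.** Lyapunov functions of regularized-gap type for perturbed best responses appear in the work of Hofbauer and Sandholm [9, 10], which concerns smooth payoffs. Vanishing temperatures are studied in [1]. In private saddle-point optimization, [6] analyzes mirror descent with sampled vertices and obtains better upper bounds under second-order smoothness. Our lower bound shows that, for generalized FW, such a difference is real.

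**Gradient-Based Methods.** The $\mathcal O(T^{-1/2})$ last-iterate rates of the extragradient and optimistic gradient methods require no Jacobian [3]. Those results assume exact updates.

**Tools.** Lemma 4.1 combines the transportation formula for monotone operators [2] with the usual passage from weak to strong solutions [15]. Identity (2) uses the averaged discrete gradient from geometric integration [13]. Lemma 5.1 is a variation on Minty's use [14] of Kirszbraun's theorem [12]. It is needed because data that are pairwise monotone and Lipschitz need not extend with the same constants [16].

### 1.2 Our Contributions

We prove that generalized FW with sampled directions has expected gap $\mathcal O(T^{-2/5})$ for every Lipschitz monotone operator on $\mathbb R^d$ (Theorem 4.1). The bound has no explicit dependence on the dimension, and it improves to $\tilde{\mathcal O}(T^{-1/2})$ when the sampling variance vanishes.

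We then prove an $\Omega(T^{-2/5})$ lower bound for every temperature and for both stepsize rules of [4] (Theorem 5.1). For harmonic stepsizes, the hard instance is smoothed FP with independent logit choices in a monotone population game. Thus the rate $T^{-1/2}$ survives either sampling or the loss of the Lipschitz Jacobian, but it does not survive both.

## 2 Problem Formulation

Norms are Euclidean unless indicated otherwise, and $D>0$ is the diameter of $\mathcal X$. We study the following algorithm from [4], with either *constant* stepsizes $\alpha_t\equiv\alpha\in(0,1]$ or *harmonic* stepsizes $\alpha_t=1/(t+1)$.

---

**Algorithm 1** Generalized Frank-Wolfe with Sampled Directions

1. **Input:** horizon $T$, temperature $\tau>0$, and $x_0\in\mathcal X$
2. **for** $t=0,1,\dots,T-1$ **do**
3. $\quad s_t=\arg\min_{s\in\mathcal X}\{\langle F(x_t),s\rangle+\tau f(s)\}$
4. $\quad$ draw $\hat s_t=s_t+w_t$ and set $x_{t+1}=(1-\alpha_t)x_t+\alpha_t\hat s_t$
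5. **end for**

---

**Condition 2.1.** The regularizer $f:\mathcal X\to[0,\bar f]$ is continuous and $\sigma_f$-strongly convex.

**Assumption 2.1.** The operator $F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and monotone, i.e., $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$.

**Assumption 2.2.** We have $\hat s_t\in\mathcal X$, $\mathbb E[w_t\mid\mathcal F_t]=0$, and $\mathbb E[\|w_t\|^2\mid\mathcal F_t]\le\sigma^2$, where $\mathcal F_t$ is the history before the draw in round $t$.

We may take $\nu:=\sigma^2/D^2\le1$. Write $\mu=\tau\sigma_f$ and $\kappa=L/\mu$.

**Example 1: Operators with Kinks.** Let $F(x)=A^\top\ell(Ax)+Kx$, where $K$ is skew-symmetric and $\ell$ applies a nondecreasing piecewise linear function to each coordinate. This covers congestion with capacity thresholds and bilinear saddle-point problems with Huber penalties. Assumption 2.1 holds, but the Jacobian is generally discontinuous.

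**Example 2: Smoothed Fictitious Play.** Consider $n$ players (or populations) with $N$ actions each, and let $y=(y^1,\dots,y^n)\in\Delta_N^n$ be a mixed profile. Let $B$ be an injective linear feature map with $\|By\|^2\le\frac4n\sum_j\|y^j\|_1^2$ for all $y\in\mathbb R^{nN}$. The players' cost vectors are $(C^1,\dots,C^n)(y)=nB^\top F(By)$. Set

$$\mathcal X=B(\Delta_N^n),\qquad f(By)=\log N+\frac1n\sum_{j,i}y^j_i\log y^j_i .$$

Then $D\le4$ and $\bar f=\log N$, and Pinsker's inequality gives $\sigma_f=1/4$. Line 3 gives player $j$ the logit strategy proportional to $\exp(-C^j/\tau)$. The gap is the average regret $\frac1n\sum_j(\langle C^j,y^j\rangle-\min_iC^j_i)$. When the players draw their actions independently and the stepsizes are harmonic, Algorithm 1 is smoothed FP.

Section 3 treats exact directions. Sections 4 and 5 present the upper and lower bounds, and Section 6 sketches the hard instance. Complete proofs are in the appendices.

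## 3 Warm-Up: Exact Directions

Let $S(g)=\arg\min_{s\in\mathcal X}\{\langle g,s\rangle+\tau f(s)\}$. By strong convexity, $S$ is $1/\mu$-Lipschitz and is the gradient of the minimum value as a function of $g$. As in [4], we use the regularized gap

$$V(x)=\max_{s\in\mathcal X}\{\langle F(x),x-s\rangle-\tau f(s)\},\qquad V\le\mathrm{Gap}\le V+\tau\bar f. \tag{1}$$

We avoid differentiating $V$. For $\Delta x=x'-x$ and $\Delta g=F(x')-F(x)$, integrating $S$ along a segment gives

$$V(x')-V(x)=\langle F(x),\Delta x\rangle+\langle\Delta g,x'-\tilde s\rangle,\qquad\tilde s=\int_0^1S(F(x)+r\Delta g)\,dr. \tag{2}$$

**Lemma 3.1.** *Under Condition 2.1 and Assumptions 2.1 and 2.2,*

$$\mathbb E[V(x_{t+1})\mid\mathcal F_t]\le(1-\alpha_t)V(x_t)+L\sigma^2\alpha_t+\tfrac12L\kappa D^2\alpha_t^2 .$$

The proof, in Appendix A, evaluates $F$ only on $\mathcal X$. Multiplying by $t+1$ and summing gives the following.

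**Corollary 3.1.1.** *With $\sigma=0$ and harmonic stepsizes, $\mathrm{Gap}(x_T)\le L\kappa D^2(1+\log T)/(2T)+\tau\bar f$. For $\tau=T^{-1/2}$, this is $\tilde{\mathcal O}(T^{-1/2})$.*

When $\sigma>0$, the noise term has the same order in $\alpha_t$ as the drift, so Lemma 3.1 does not even give convergence. The obstacle is that monotonicity controls the change of $F$ along the sampled step, whereas $V$ responds to its change along the mean step.

## 4 An Upper Bound for Sampled Directions

**Theorem 4.1.** *Suppose that Condition 2.1 and Assumptions 2.1 and 2.2 hold, and that $\kappa\ge1$. Then*

$$\mathbb E[\mathrm{Gap}(x_T)]\le\tau\bar f+\begin{cases}(1-\alpha)^T\mathrm{Gap}(x_0)+LD^2\left[42(\nu\kappa\alpha)^{2/3}+4\kappa\alpha\right],&\alpha_t\equiv\alpha,\\[2mm] LD^2\left[168\left(\dfrac{\nu\kappa}T\right)^{2/3}+\dfrac{4\kappa(2+\log T)}T\right],&\alpha_t=\dfrac1{t+1}.\end{cases}$$

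**Corollary 4.1.1.** *With harmonic stepsizes and $\tau=T^{-2/5}$, the expected gap is $\mathcal O(T^{-2/5})$. The iteration complexity for accuracy $\varepsilon$ is $\mathcal O(\varepsilon^{-5/2})$.*

The proof, in Appendix B, treats a block of iterations as one long FW step. This averages the noise, but the direction now changes within the step. To control the resulting error, we use the fact that a Lipschitz monotone operator is almost affine on any segment along which it is only barely monotone.

**Lemma 4.1.** *Under Assumption 2.1, for all $x,x'$ and $r\in[0,1]$,*

$$\|F(x+r\Delta x)-F(x)-r\Delta g\|^2\le L\langle\Delta g,\Delta x\rangle .$$

The inner product on the right enters the drift of $V$ with a negative sign. Large deviations from affinity are therefore offset by extra progress, and we obtain the following estimate.

**Lemma 4.2.** *In the setting of Theorem 4.1, let $a<b$ and $h=1-\prod_{t=a}^{b-1}(1-\alpha_t)$. If $\kappa h\le1/2$, then*

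$$\mathbb E[V(x_b)\mid\mathcal F_a]\le(1-h)V(x_a)+L\left(4\kappa^2D^2h^3+5\sigma^2\alpha_a+\kappa D^2\alpha_ah\right).$$

The noise is now paid for once per block instead of once per step. The exponent $2/5$ comes from balancing $(h/\tau)^2$, $\alpha/h$, and the bias $\tau$.

## 5 A Matching Lower Bound

The lower bound rests on an extension lemma. As a special case, it says that a linear map that is monotone on a set agrees on that set with a globally monotone operator whose Lipschitz constant is comparable.

**Lemma 5.1.** *Let $K,\Lambda>0$, and let $M$ be a linear map with $\|M\|\le K$. Suppose that every two members of a family of triples $(z_i,\xi_i,g_i)$ satisfy*

$$\langle\Delta g,\Delta z\rangle+\Lambda\|\Delta\xi\|^2\ge\frac1{8K}\|\Delta g-M\Delta z\|^2, \tag{3}$$

*where $\Delta$ denotes their difference. Then there is an everywhere defined map $G$ with $G(z_i,\xi_i)=g_i$ such that $(z,\xi)\mapsto(G(z,\xi),\Lambda\xi)$ is monotone and has a Lipschitz constant depending only on $K$ and $\Lambda$.*

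**Theorem 5.1.** *There are absolute constants $c_0,L_0,T_0>0$ with the following property. Fix any $T\ge T_0$, any $\tau>0$, and either harmonic stepsizes or any constant stepsize. Then there are an instance of Example 2 with $N=80T^3$, an initial point, and a sampling rule satisfying Assumption 2.2, such that $F$ is monotone, $L_0$-Lipschitz and $C^\infty$ on $\mathbb R^d$, and*

$$\mathbb E[\mathrm{Gap}(x_T)]\ge c_0T^{-2/5}.$$

*For harmonic stepsizes, the players sample independently, so the algorithm is smoothed FP.*

The proofs are in Appendix C. In these instances $\bar f=\mathcal O(\log T)$, while $D$, $L$, $1/\sigma_f$, $\sigma$, and $\max_{\mathcal X}\|F\|$ are bounded by absolute constants.

**Corollary 5.1.1.** *Over the games of Example 2 with $L\le L_0$, $N\le80T^3$, and any number of players, the worst-case expected gap of optimally tuned smoothed FP is $\Omega(T^{-2/5})$ and $\mathcal O((\log T/T)^{2/5})$.*

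The upper bound follows from Theorem 4.1 with $\tau=T^{-2/5}(\log T)^{-3/5}$. Since the hard operators are smooth, differentiability alone does not restore the rate $T^{-1/2}$. The dependence on $L_J$ in [4] cannot be removed.

## 6 Proof Sketch of Theorem 5.1

### 6.1 A Cycle That Is Almost Monotone

Let $\epsilon=T^{-2/5}$. We place the players on a circle and give each of them an on/off switch. A cost wave of amplitude $\epsilon$ travels around the circle, and the first two Fourier modes of the empirical play follow it.

Take two points of this cycle whose phases are at chordal distance $\rho$. For a suitably asymmetric wave, the leading quadratic terms of $\langle\Delta g,\Delta z\rangle$ cancel between the two modes, and a positive quartic term remains:

$$\langle\Delta g,\Delta z\rangle\gtrsim\epsilon^2\rho^4-C\epsilon^3\rho^2 .$$

So monotonicity fails only for short chords, and by at most $\mathcal O(\epsilon^{7/2}\rho)$.

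### 6.2 Sampling Provides a Clock

Each player also picks one of many tokens. Under smoothed FP, the tokens rarely repeat, so their empirical distribution at time $t$ is uniform on $t$ tokens. Such distributions at times $t<t'$ are at squared distance at least $1/t-1/t'$. This is *linear* in the elapsed time, whereas along a smooth path it would be quadratic.

A congestion cost on the tokens therefore supplies a monotonicity surplus of order $\epsilon\rho/T$. The surplus covers the deficit when $\epsilon^{5/2}\lesssim1/T$. Lemma 5.1 then yields a globally monotone operator that drives the cycle.

## 7 Conclusion

For Lipschitz monotone operators, sampling the FW direction changes the last-iterate guarantee from $T^{-1/2}$ to $T^{-2/5}$, and the latter exponent is sharp.

Two questions remain open. First, our lower bound uses a large number of players, so it does not determine the rate in fixed dimension. Second, Lemma 4.1 evaluates $F$ slightly outside $\mathcal X$. If $F$ is monotone and Lipschitz only on $\mathcal X$, we prove the weaker rate $\mathcal O(T^{-1/3})$ (Remark B.1), so the optimal exponent for that class lies between $1/3$ and $2/5$.

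# Appendices

## A Proof of Lemma 3.1

Apply (2) with $x=x_t$ and $x'=x_{t+1}$, and write $\alpha=\alpha_t$. Since $x'-s_t=-\frac{1-\alpha}\alpha\Delta x+w_t$, monotonicity gives

$$V(x')-V(x)\le\langle F(x),\Delta x\rangle+\langle\Delta g,w_t\rangle+\langle\Delta g,s_t-\tilde s\rangle .$$

Condition on $\mathcal F_t$. The first term has mean $\alpha\langle F(x),s_t-x\rangle\le-\alpha V(x)$, because $f\ge0$. The point $x'-\alpha w_t\in\mathcal X$ is $\mathcal F_t$-measurable, so the second term has mean

$$\mathbb E\langle F(x')-F(x'-\alpha w_t),w_t\rangle\le L\alpha\sigma^2 .$$

The third term is at most $\|\Delta g\|^2/(2\mu)\le L\kappa D^2\alpha^2/2$. $\square$

## B Proof of All Technical Results in Section 4

### B.1 Proof of Lemma 4.1

Let $x^r=x+r\Delta x$, $g^r=F(x)+r\Delta g$, and $e=F(x^r)-g^r$. For every $y$,

$$\begin{aligned}0&\le(1-r)\langle F(y)-F(x),y-x\rangle+r\langle F(y)-F(x'),y-x'\rangle\\&=\langle F(y)-g^r,y-x^r\rangle+r(1-r)\langle\Delta g,\Delta x\rangle .\end{aligned}$$

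Take $y=x^r-e/(2L)$. By Lipschitz continuity, $\langle F(y)-g^r,y-x^r\rangle\le-\|e\|^2/(4L)$. The claim follows from $4r(1-r)\le1$. $\square$

### B.2 Proof of Lemma 4.2

All expectations are conditional on $\mathcal F_a$, and sums run over $a\le t<b$ unless indicated otherwise. Put $g_t=F(x_t)$, $\Delta x=x_b-x_a$, $\Delta g=g_b-g_a$, and $q=\langle\Delta g,\Delta x\rangle\ge0$. Define

$$p_t=\alpha_t\prod_{t<i<b}(1-\alpha_i),\qquad\bar s=\frac1h\sum_tp_ts_t,\qquad W=\sum_tp_tw_t .$$

Then $\sum_tp_t=h\le1/2$, $p_t\le\alpha_a$, $\mathbb E\|W\|^2\le\sigma^2\alpha_ah$, and $\Delta x=h(\bar s-x_a)+W$. Throughout the block,

$$\|x_t-x_a\|\le hD,\qquad\|g_t-g_a\|\le LhD,\qquad\|s_t-s_a\|\le\kappa hD. \tag{4}$$

Since $x_b-\bar s=-\frac{1-h}h\Delta x+W/h$, identity (2) yields

$$V(x_b)-V(x_a)\le\underbrace{\langle g_a,\Delta x\rangle}_{E_1}+\underbrace{\langle\Delta g,W\rangle/h}_{E_2}+\underbrace{\langle\Delta g,\bar s-\tilde s\rangle}_{E_3}-\frac q{2h}. \tag{5}$$

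**The Term $E_1$.** By the optimality of $s_t$ and $f\ge0$,

$$\langle g_a,s_t\rangle\le\langle g_a,s_a\rangle+\tau f(s_a)+\langle g_a-g_t,s_t-s_a\rangle .$$

With (4), this gives $\langle g_a,s_t-x_a\rangle\le-V(x_a)+L\kappa D^2h^2$. Since $\kappa\ge1$,

$$\mathbb E[E_1]\le-hV(x_a)+L\kappa^2D^2h^3 .$$

**The Term $E_2$.** Let $x^\circ_t$ be the noiseless iterates started from $x^\circ_a=x_a$, and let $d_t=\mathbb E\|x_t-x_t^\circ\|^2$. Because $w_t$ is a martingale difference,

$$d_{t+1}\le(1+\kappa\alpha_t)^2d_t+\alpha_t^2\sigma^2 .$$

We have $\sum_t\alpha_t\le-\log(1-h)\le2h\le1/\kappa$. Hence $d_b\le2e^2\sigma^2\alpha_ah\le16\sigma^2\alpha_ah$. Both $g_a$ and $F(x_b^\circ)$ are $\mathcal F_a$-measurable, so the Cauchy–Schwarz inequality gives

$$\mathbb E[E_2]=\frac1h\mathbb E\langle F(x_b)-F(x_b^\circ),W\rangle\le4L\sigma^2\alpha_a .$$

**The Term $E_3$.** Let $r_t=\frac1h\sum_{a\le i<t}p_i$ and $\pi_t=\prod_{t\le i<b}(1-\alpha_i)\ge1-h$. Unrolling the update gives $\pi_t(x_t-x_a)=\sum_{a\le i<t}p_i(\hat s_i-x_a)$. Since $\sum_ip_i(\mathbf 1_{i<t}-r_t)=0$, the deviation of $x_t$ from the chord is

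$$\zeta_t:=x_t-x_a-r_t\Delta x=(1-\pi_t)(x_t-x_a)+\sum_ip_i(\mathbf 1_{i<t}-r_t)(s_i-s_a+w_i).$$

By (4) and the orthogonality of martingale differences,

$$\mathbb E\|\zeta_t\|\le2\kappa Dh^2+\sigma\sqrt{\alpha_ah}.$$

For $r\in[r_t,r_{t+1}]$ we have $r-r_t\le\alpha_a/h$. Lemma 4.1, applied at $r_t$, then gives

$$\|g_t-g_a-r\Delta g\|\le L\|\zeta_t\|+\sqrt{Lq}+LD\alpha_a .$$

Moreover,

$$\bar s-\tilde s=\sum_t\int_{r_t}^{r_{t+1}}\big(S(g_t)-S(g_a+r\Delta g)\big)\,dr,$$

and $\|\Delta g\|/\mu\le\kappa Dh$. Therefore

$$\begin{aligned}\mathbb E[E_3]&\le\kappa Dh\left(\mathbb E\sqrt{Lq}+2L\kappa Dh^2+L\sigma\sqrt{\alpha_ah}+LD\alpha_a\right)\\&\le\frac{\mathbb E[q]}{2h}+3L\kappa^2D^2h^3+\tfrac12L\sigma^2\alpha_a+L\kappa D^2\alpha_ah,\end{aligned}$$

where we applied the AM–GM inequality to the first and third terms. Substituting the three bounds into (5) proves the lemma. $\square$

### B.3 Proof of Theorem 4.1

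Let $\mathcal E(\alpha)=LD^2[21(\nu\kappa\alpha)^{2/3}+2\kappa\alpha]$. We split the iterations into deterministic blocks $[a,b)$ that satisfy

$$\mathbb E[V(x_b)]\le(1-h)\mathbb E[V(x_a)]+h\,\mathcal E(\alpha_a). \tag{6}$$

Given $a$, put $\eta=\kappa\alpha_a$.

If $\eta>1/64$, take $b=a+1$. Then $\nu\le16(\nu\eta)^{2/3}$, so (6) follows from Lemma 3.1.

Otherwise, let $H=\max\{\eta,(\nu\eta)^{1/3}\}\le1/4$, and take the first $b$ with $\kappa h\ge H$. One step raises $\kappa h$ by at most $\eta$, so $\kappa h\le2H\le1/2$. The error in Lemma 4.2 is then at most

$$hLD^2\left(16H^2+5\nu\eta/H+\eta\right)\le h\,\mathcal E(\alpha_a).$$

The horizon $T$ may cut the last block short. The error in Lemma 4.2 increases with $h$, so the error of that block is at most $\mathcal E(\alpha_a)$.

**Constant Stepsizes.** Iterating (6) gives $\mathbb E[V(x_T)]\le(1-\alpha)^TV(x_0)+2\mathcal E(\alpha)$.

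**Harmonic Stepsizes.** Here $1-h=a/b$, so (6) reads

$$b\,\mathbb E[V(x_b)]\le a\,\mathbb E[V(x_a)]+(b-a)\mathcal E(\alpha_a).$$

Every block has $b=a+1$ or $b\le2a$. Hence $\mathcal E(\alpha_a)\le2\mathcal E(\alpha_t)$ for $a\le t<b$, and

$$\mathbb E[V(x_T)]\le\frac2T\sum_{t=1}^T\mathcal E(1/t)+2\mathcal E(1/T).$$

Now use $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$ and $\sum_{t\le T}t^{-1}\le1+\log T$. In both cases, (1) completes the proof. $\square$

**Remark B.1.** Suppose that $F$ is monotone and Lipschitz only on $\mathcal X$. Replace Lemma 4.1 by the Lipschitz bound $\|F(x+r\Delta x)-F(x)-r\Delta g\|\le L\|\Delta x\|/2$. This adds $L\kappa D^2h^2/2$ to the error in Lemma 4.2. With $H=\max\{\eta,\sqrt{\nu\eta}\}$, the same argument gives (6) with $\mathcal E(\alpha)=\mathcal O(LD^2(\sqrt{\nu\kappa\alpha}+\kappa\alpha))$. Harmonic stepsizes and $\tau=T^{-1/3}$ then give the rate $\mathcal O(T^{-1/3})$.

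## C Proof of All Technical Results in Section 5

### C.1 Proof of Lemma 5.1

The quadratic form

$$Q(z,\xi)=\langle Mz,z\rangle+2K\|z\|^2+\Lambda\|\xi\|^2$$

is positive definite. Expanding the square shows that (3) is equivalent to

$$\|\Delta g-M\Delta z-4K\Delta z\|^2\le8K\,Q(\Delta z,\Delta\xi).$$

Thus $(z_i,\xi_i)\mapsto g_i-Mz_i-4Kz_i$ is nonexpansive when its domain carries the Hilbert norm $\sqrt{8KQ}$.

Kirszbraun's theorem [12] states that a nonexpansive map from a subset of a Hilbert space to a Hilbert space has a nonexpansive extension to the whole space. Let $P$ be such an extension, and set $G(z,\xi)=P(z,\xi)+Mz+4Kz$. By the same equivalence, any two points of the graph of $G$ satisfy (3), which gives monotonicity. The Lipschitz constant of $G$ is at most $5K+\sqrt{8K\max\{3K,\Lambda\}}$. $\square$

### C.2 Proof of Theorem 5.1

Set $\epsilon=T^{-2/5}$, $\omega=1/\epsilon$, and $m=40T^3$. We take $T_0$ sufficiently large, and $C$ denotes absolute constants that may change from line to line. Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\langle z,z'\rangle=\mathrm{Re}\sum_kz_k\overline{z'_k}$. Put

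$$v(\vartheta)=(e^{\mathrm i\vartheta},e^{2\mathrm i\vartheta}),\qquad R_\varphi=\mathrm{diag}(e^{\mathrm i\varphi},e^{2\mathrm i\varphi}).$$

**Step 1: The game.** Let $n\ge6$ be even, and let $\vartheta_j=2\pi j/n$. An action is a pair $(a,b)\in\{0,1\}\times\mathbb Z_m$, consisting of a *switch* and a *token*. For a profile $y$, let $p^j$ be the mass that $y^j$ puts on $a=1$, and let $\xi^j$ be its token marginal. Define

$$z(y)=\frac1n\sum_jp^jv(\vartheta_j),\qquad\xi(y)=\frac{(\xi^1,\dots,\xi^n)}{\sqrt n},\qquad By=\Big(z(y),\xi(y),\frac y{\sqrt n}\Big).$$

Since $\|v\|^2=2$, the map $B$ meets the requirements of Example 2. For $G$ and $\Lambda>0$ to be chosen, let

$$F(z,\xi,\cdot)=\big(G(z,\xi),\ \Lambda\xi,\ \epsilon\mathbf 1_{\{a=1\}}/\sqrt n\big).$$

Player $j$'s cost for the action $(a,b)$ is then

$$a\big(\epsilon+\langle G(z,\xi),v(\vartheta_j)\rangle\big)+\Lambda\xi^j_b. \tag{7}$$

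Consequently, under the logit strategy the switch and the token are independent. A player's regret is the sum of a switch regret and a token regret, both nonnegative.

**Step 2: The wave.** Let $\gamma=(-2-\mathrm i/2,\ \mathrm i/2)$, so that

$$c(\vartheta):=1+\langle\gamma,v(\vartheta)\rangle=(\tfrac12-\cos\vartheta)(2-\sin\vartheta).$$

On $[-\pi,\pi]$, this function is negative exactly when $|\vartheta|<\pi/3$. With $\beta=\epsilon/\tau$, define

$$u=(u_1,u_2)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{v(\vartheta)}{1+e^{\beta c(\vartheta)}}\,d\vartheta,\qquad\lambda_k=\mathrm{Im}(\gamma_k\overline{u_k}).$$

The function $c'/(1+e^{\beta c})$ is the derivative of a periodic function, so its mean is zero. That mean equals $\sum_k\mathrm{Re}(-\mathrm ik\gamma_k\overline{u_k})$, which gives

$$\lambda_1+2\lambda_2=0. \tag{8}$$

As $\beta\to\infty$, we have $u\to(\frac{\sqrt3}{2\pi},\frac{\sqrt3}{4\pi})$ and $\lambda_1\to-\frac{\sqrt3}{4\pi}$. Fix an absolute constant $\beta_0$ such that $|u_1|,|u_2|\ge1/10$ and $\lambda_1\le-1/10$ whenever $\beta\ge\beta_0$.

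Two cases are immediate. Take $G\equiv0$, $\Lambda=1$, independent sampling, and an initial point with all switches on. The gap at time $T$ is then at least $\frac\epsilon n\sum_jp^j_T$.

- If $\beta<\beta_0$, then $\mathbb E[p^j_T]\ge1/(1+e^{\beta_0})$.
- If $\alpha_t\equiv\alpha<1/T$, then $p_T^j\ge(1-1/T)^T\ge1/4$.

From now on, assume that $\beta\ge\beta_0$, and that $\alpha\ge1/T$ in the constant case.

**Step 3: The target trajectory.** We specify below a starting time $t_0\le T$, phases $\varphi_t$, and a point $z_0$. Given these, define

$$(g_t,\hat u_t)=\begin{cases}(0,0),&t<t_0,\\(\epsilon R_{\varphi_t}\gamma,\ R_{\varphi_t}u),&t\ge t_0,\end{cases}\qquad z_{t+1}=(1-\alpha_t)z_t+\alpha_t\hat u_t .$$

By a change of variables, for every $t$,

$$\hat u_t=\frac1{2\pi}\int_{-\pi}^\pi\frac{v(\vartheta)}{1+\exp\big((\epsilon+\langle g_t,v(\vartheta)\rangle)/\tau\big)}\,d\vartheta. \tag{9}$$

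Define also

$$z^*_{t,k}=\frac{\hat u_{t,k}}{1+\mathrm ik\omega}\quad(k=1,2),\qquad M=\mathrm{diag}\left(\frac{\gamma_k(\epsilon+\mathrm ik)}{u_k}\right)_{k=1,2}.$$

Then $g_t=Mz_t^*$, $\|M\|\le30$, and $\|z^*_t\|\le C\epsilon$. In each of the following three cases, we will have

$$\|z_t-z_t^*\|\le C\alpha_t\ \text{ and }\ \|z_t\|\le C\epsilon\quad(t\le T),\qquad\alpha_t\ge\epsilon/3\quad(t<t_0). \tag{10}$$

*(i) Harmonic stepsizes.* Take $t_0=\lceil2\omega\rceil$, $\varphi_t=\omega\log t$, and $z_0=0$. We use van der Corput's lemma [17, Lemma 4.8]: if $\phi$ is real and $\phi'$ is monotone with $|\phi'|\le1/2$ on an interval, then the sum of $e^{2\pi\mathrm i\phi}$ over the integers of that interval differs from its integral by at most an absolute constant. Applying it to $\phi(l)=k\omega\log l/(2\pi)$ gives, for $t\ge t_0$,

$$tz_{t,k}=u_k\sum_{l=t_0}^{t-1}l^{\mathrm ik\omega}=u_k\frac{t^{1+\mathrm ik\omega}-t_0^{1+\mathrm ik\omega}}{1+\mathrm ik\omega}+\mathcal O(1)=tz^*_{t,k}+\mathcal O(1).$$

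*(ii) Constant stepsize $\alpha\le\epsilon$.* Take $t_0=0$ and $\varphi_t=\omega\alpha t$. Put $\psi_k=k\omega\alpha\le2$, and choose $z_0$ so that the solution of the recursion is

$$z_{t,k}=\frac{\alpha\hat u_{t,k}}{e^{\mathrm i\psi_k}-1+\alpha}.$$

The denominator has modulus at least $\sin\psi_k\ge\psi_k/3$, and it differs from $\mathrm i\psi_k+\alpha$ by at most $\psi_k^2/2$. Hence $|z_{t,k}-z^*_{t,k}|\le3\alpha/2$.

*(iii) Constant stepsize $\alpha>\epsilon$.* Take $t_0=T$, $\varphi_T=0$, and $z_0=0$. Then $z_t=0$ for all $t\le T$, and (10) is immediate.

**Step 4: The monotonicity deficit.** Fix $t<t'\le T$. In the harmonic case we assume $t\ge1$, since time $0$ will carry the same data as time $1$. Let $\Delta$ denote differences between the times $t'$ and $t$, and put

$$h=1-\prod_{l=t}^{t'-1}(1-\alpha_l)\ge\alpha_t,\qquad\delta=\alpha_th .$$

We claim that, for an absolute constant $C_1$,

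$$\langle\Delta g,\Delta z\rangle-\|\Delta g-M\Delta z\|^2\ge-C_1\delta. \tag{11}$$

The recursion gives $\|\Delta z\|\le Ch$, and (10) gives $\|\Delta z-\Delta z^*\|\le C\alpha_t$. Since $\Delta g=M\Delta z^*$, it follows that

$$\|\Delta g\|\le Ch,\qquad\|\Delta g-M\Delta z\|^2\le C\delta,\qquad|\langle\Delta g,\Delta z-\Delta z^*\rangle|\le C\delta .$$

It therefore suffices to show that $\langle\Delta g,\Delta z^*\rangle\ge-C\delta$.

If $t<t_0$, then $|\langle\Delta g,\Delta z^*\rangle|\le C\epsilon^2\le C\alpha_t^2\le C\delta$.

If $t\ge t_0$, put $\theta=\varphi_{t'}-\varphi_t$ and $\rho=|e^{\mathrm i\theta}-1|\le\min\{2,\theta\}$. Using $|e^{2\mathrm i\theta}-1|^2=\rho^2(4-\rho^2)$ and then (8), we obtain

$$\begin{aligned}\langle\Delta g,\Delta z^*\rangle&=\epsilon^2\sum_{k=1}^2|e^{\mathrm ik\theta}-1|^2\,\mathrm{Re}\frac{\gamma_k\overline{u_k}}{\epsilon-\mathrm ik}\\&\ge\epsilon^2\Big(-\lambda_1\rho^2-\frac{\lambda_2}2\rho^2(4-\rho^2)\Big)-C\epsilon^3\rho^2\\&=-\frac{\lambda_1}4\epsilon^2\rho^4-C\epsilon^3\rho^2 .\end{aligned}$$

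Since $\lambda_1\le-1/10$, the last expression is nonnegative unless $\rho=\mathcal O(\sqrt\epsilon)$. It is therefore always at least $-C\epsilon^{7/2}\rho$.

It remains to compare this with $\delta$. For harmonic stepsizes,

$$\delta=\frac{t'-t}{(t+1)t'}\ge\frac{\log(t'/t)}{2T}=\frac{\epsilon\theta}{2T}.$$

For constant stepsizes,

$$\delta\ge\frac{1-e^{-\epsilon\theta}}T\ge\frac{\min\{1,\epsilon\theta\}}{2T}.$$

In both cases $\delta\ge\epsilon\rho/(2T)=\epsilon^{7/2}\rho/2$. This proves (11).

**Step 5: The clock.** Write $x_t=By_t$. We construct a sampling rule and deterministic sets $\Gamma_t$, none of them depending on $G$, with two properties:

- **(a)** For $t<t'$ as in Step 4, all $\xi\in\Gamma_t$ and $\xi'\in\Gamma_{t'}$ satisfy $\|\xi-\xi'\|^2\ge\delta/8$.
- **(b)** With probability tending to one as $n\to\infty$, we have $\xi(y_t)\in\Gamma_t$ for all $t\le T$.

Given the past, the switches are always drawn independently of each other and of the tokens. Each player starts with all token mass on a single token. In each round $t<T$, at most $T$ tokens have positive mass, and by (7) all other tokens have the largest logit weight. Thus the next token has positive mass with probability at most $T/m$, and its law is within $T/m$ of uniform in total variation.

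*Harmonic stepsizes.* The players draw their tokens independently. For $t\ge1$, let $\Gamma_t$ consist of the token profiles in which at least $3/4$ of the $\xi^j$ are uniform on exactly $t$ tokens. Let $\Gamma_0=\Gamma_1$.

The players' token processes are independent, and each repeats a draw with probability at most $T^2/m\le1/8$. The law of large numbers gives (b).

Uniform distributions on $t$ and $t'$ tokens are at squared distance at least $\frac1t+\frac1{t'}-\frac2{t'}\ge\delta$. This applies to at least half of the players, which gives (a).

*Constant stepsizes.* Pair up the players and treat the pairs independently. For each pair, let $U_{-1}=0$, and let $U_t$ be a fresh uniform element of $\mathbb Z_m$ in round $t$. The two initial tokens are $0$ and $-1$. In round $t$, couple the first player's token maximally with $U_t$, and the second player's token maximally with $U_t+t$. Each player still has the correct logit law, so Assumption 2.2 holds.

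Call the history of a pair *clean* if all $2T$ couplings succeed and $U_{-1},\dots,U_{T-1}$ are at pairwise cyclic distance greater than $T$. A history fails to be clean with probability at most

$$\frac{2T^2+\binom{T+1}2(2T+1)}m\le\frac18 .$$

Let $\Gamma_t$ consist of the token profiles in which at least $3/4$ of the pairs are in a state that some clean history produces at time $t$. The law of large numbers again gives (b).

For (a), compare a clean history $U$ at time $t$ with a clean history $U'$ at time $t'$, and let $t\le l<t'$. If $U'_l=U_i$ and $U'_l+l=U_{i'}+i'$ for some $-1\le i,i'<t$, then $U_{i'}-U_i=l-i'\in\{1,\dots,T\}$. This contradicts cleanness. So one of the two tokens drawn in round $l$ of $U'$ has zero mass in the earlier state.

Distinct rounds $l$ give distinct coordinates. The squared distance between the two states of the pair is therefore at least

$$\sum_{l=t}^{t'-1}\alpha^2(1-\alpha)^{2(t'-1-l)}\ge\frac\delta2 .$$

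This applies to at least $n/4$ pairs, which gives (a).

**Step 6: The operator.** Set $\Lambda=8C_1$ and $K=30$. By (11) and (a), the triples $(z_t,\xi,g_t)$ with $0\le t\le T$ and $\xi\in\Gamma_t$ satisfy (3). Triples with the same $t$ satisfy it trivially. Lemma 5.1 provides a map $G$ for which $F$ is monotone and $L_0$-Lipschitz, with $L_0$ an absolute constant.

Convolve $G$ with a smooth probability density supported in the ball of radius $1/n$. This preserves both properties and makes $F$ smooth. The resulting map satisfies

$$\|G(z,\xi)-g_t\|\le L_0\big(\|z-z_t\|+1/n\big)\qquad\text{for all }z\text{ and all }\xi\in\Gamma_t. \tag{12}$$

**Step 7: The algorithm follows the target.** Initialize the switches at $p^j_0=\frac12+2\langle z_0,v(\vartheta_j)\rangle$. These numbers lie in $[0,1]$ by (10), and $z(y_0)=z_0$ by discrete Fourier orthogonality. Put $Z_t=z(y_t)$ and $G_t=G(Z_t,\xi(y_t))$.

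Keep $T$ and $\tau$ fixed, and let $n\to\infty$. We show by induction that $Z_t\to z_t$ and $G_t\to g_t$ in probability for all $t\le T$.

If $Z_t\to z_t$, then $G_t\to g_t$ by (b) and (12). Next, with $a_t^j$ denoting the sampled switches,

$$Z_{t+1}=(1-\alpha_t)Z_t+\alpha_t\cdot\frac1n\sum_ja^j_tv(\vartheta_j).$$

The average on the right has conditional variance at most $2/n$. Its conditional mean is a function of $G_t$ that is Lipschitz uniformly in $n$, and at $G_t=g_t$ it is a Riemann sum for (9). The average therefore tends to $\hat u_t$, and $Z_{t+1}\to z_{t+1}$.

Finally, let $\ell_j=\epsilon+\langle G_T,v(\vartheta_j)\rangle$ be player $j$'s cost of switching on at time $T$. Dropping the token regrets gives

$$\mathrm{Gap}(x_T)\ge\frac1n\sum_j\big(p_T^j\ell_j+\max\{-\ell_j,0\}\big)\ge\langle G_T,Z_T\rangle+\frac1n\sum_j\max\{-\ell_j,0\}.$$

The right side converges in probability to

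$$\langle g_T,z_T\rangle+\frac\epsilon{2\pi}\int_{-\pi/3}^{\pi/3}|c(\vartheta)|\,d\vartheta .$$

By (10), the first term is $\mathcal O(\epsilon^2)$. The second is a positive absolute constant times $\epsilon$. Since the gap is nonnegative, for $T\ge T_0$ and all sufficiently large $n$ we obtain $\mathbb E[\mathrm{Gap}(x_T)]\ge c_0\epsilon=c_0T^{-2/5}$. $\square$
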